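\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newenvironment{pf}{\noindent{\it Proof:} }{\hfill$\Box$\medskip}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PG}{\mathbb{P}_{\mathcal{G}}}

\begin{document}

\title{Quasi-Leontief Games on Compact Semilattices: Least Best Replies and Efficient Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Briec, Liang and Horvath stated an existence theorem for efficient Nash points of quasi-Leontief games on metrizable, locally connected, path connected compact Lawson semilattices. We show that the statement fails already on the unit square, and we prove corrected theorems that need none of metrizability, local connectedness, path connectedness or the Lawson property. We consider any set of players, compact Hausdorff topological semilattices as strategy spaces, continuous payoffs that are quasi-Leontief in the player's own strategy, and continuous comprehensive constraints. If the order intervals between efficient strategies are connected, there is a Nash point that is efficient for every player whose least best reply is continuous at that point. If the spaces are connected and the maps $u_i[x_{-i}]^\circ$ are continuous, there are efficient $\varepsilon$-Nash points for all $\varepsilon>0$, and there is a Nash point that is efficient for every unsatiated player. The strategy spaces may lack the fixed point property. The proofs rest on a fixed point theorem for correspondences whose values are sub-semilattices.

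\medskip\noindent\textbf{Keywords:} quasi-Leontief functions, efficient Nash points, topological semilattices, fixed points.

\section{Introduction}

A real function $v$ on a partially ordered set is {\bf quasi-Leontief} if for each $z$ there is a point $v^\circ(z)$ such that $\{z':v(z')\geqslant v(z)\}=\{z':z'\geqslant v^\circ(z)\}$. The point $z$ is {\bf efficient} if $v^\circ(z)=z$ \cite{I}. An abstract game $\G=(u_i,S_i,X_i)_{i\in I}$ consists of partially ordered strategy spaces $X_i$, payoffs $u_i$ on $X=\prod_{i\in I}X_i$, and constraint sets $S_i(x_{-i})\subset X_i$. It is {\bf unconstrained} if $S_i(x_{-i})=X_i$ throughout. We write $u_i[x_{-i}]$ for the function $z\mapsto u_i(x_{-i};z)$. A profile $x\in X$ is {\bf feasible} if $x_i\in S_i(x_{-i})$ for all $i$, and it is a {\bf Nash point} if, in addition, each $x_i$ maximizes $u_i[x_{-i}]$ on $S_i(x_{-i})$. It is {\bf efficient for player $i$} if $x_i$ is an efficient point of $u_i[x_{-i}]$, and {\bf efficient} if this holds for all $i$.

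\medskip
The main result of Briec, Liang and Horvath \cite[Theorem 3.1.7]{II} concerns unconstrained games with finitely many players that are {\bf individually quasi-Leontief}, meaning that each payoff is quasi-Leontief in each variable separately. It asserts that an efficient Nash point exists when
\begin{itemize}
\item[(1)] the $X_i$ are metrizable, locally connected, path connected compact Lawson semilattices (Lawson means that every point has a base of neighbourhoods which are sub-semilattices);
\item[(2)] the payoffs are continuous;
\item[(3)] all the maps $u_i[x_{-i}]^\circ:X_i\to X_i$ are continuous.
\end{itemize}

In Section \ref{sec2} we show that this assertion is false. Its proof needs the correspondence $\PG$ of efficient strategies to have a closed graph, and that does not follow from (1)--(3). One must therefore either add a hypothesis or change the conclusion. We do each in turn, and in both cases (1) is reduced to compactness and connectedness.

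\medskip
Section \ref{sec3} contains the tool, a fixed point theorem valid in every compact semilattice. In Section \ref{sec4} it is applied to games on compact semilattices with any set of players, continuous payoffs that are quasi-Leontief in the player's own strategy, and continuous constraints with nonempty closed comprehensive values. For such games we obtain the following.
\begin{itemize}
\item If the order intervals between efficient strategies are connected, some Nash point is efficient for all the players whose least best reply is continuous there (Theorem \ref{main}). Condition (3) is not required.
\item If the $X_i$ are connected and (3) holds, efficient $\varepsilon$-Nash points exist for all $\varepsilon>0$. Moreover, a connected set of efficient profiles starts at the least profile and accumulates at a Nash point, and that point is efficient for every player whose constraint keeps him below his unconstrained maximum (Theorem \ref{main2}).
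\item If the $X_i$ are connected and $\PG$ has a closed graph, an efficient Nash point exists (Corollary \ref{exact}). This property characterizes the connected spaces among compact semilattices (Proposition \ref{char}).
\end{itemize}

\section{Least best replies}\label{sec2}

\subsection{Admissible games}

All spaces are Hausdorff. A {\bf compact semilattice} is a nonempty compact space with a partial order in which any two points have an infimum, the operation $\wedge$ being continuous. Its order is closed and it has a least element, written $0$. Products of compact semilattices are compact semilattices. We put $\uparrow\! p=\{z:z\geqslant p\}$ and $[p,q]=\{z:p\leqslant z\leqslant q\}$. A set is {\bf comprehensive} if it contains every point that lies below one of its points.

\medskip\noindent
A game, with an arbitrary nonempty set $I$ of players, is {\bf admissible} if for all $i\in I$:
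\begin{itemize}
\item[(A1)] $X_i$ is a compact semilattice;
\item[(A2)] $u_i:X\to\R$ is continuous and every $u_i[x_{-i}]$ is quasi-Leontief;
\item[(A3)] $S_i$ is an upper and lower semicontinuous correspondence with nonempty closed comprehensive values.
\end{itemize}
The games of \cite[Theorem 3.1.7]{II} are admissible. In \cite{II} efficiency is defined through the restriction of $u_i[x_{-i}]$ to the constraint set. For comprehensive constraints the two definitions agree, because $v^\circ(z)\leqslant z$.

\medskip
Fix an admissible game. The set of feasible profiles is closed, and by Berge's Maximum Theorem \cite[Theorem 17.31]{AB} the functions
\[
m_i(x)=\max_{z\in S_i(x_{-i})}u_i[x_{-i}](z),\qquad M_i(x)=\max_{z\in X_i}u_i[x_{-i}](z)
\]
are continuous. If $t\leqslant M_i(x)$, then $u_i[x_{-i}]$ has a smallest value among those which are at least $t$. Hence there is a unique point $e_i(x,t)$ such that
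\begin{equation}\label{adj}
u_i[x_{-i}](z)\geqslant t\iff z\geqslant e_i(x,t).
\end{equation}
This is the dual map $u_i[x_{-i}]^\sharp(t)$ of \cite{I}. It is nondecreasing in $t$, and its values are exactly the efficient points of $u_i[x_{-i}]$, among which is $0$. If $t=u_i[x_{-i}](z)$, then $e_i(x,t)=u_i[x_{-i}]^\circ(z)$ is the only efficient point of value $t$.

The {\bf least best reply} of player $i$ is $b_i(x)=e_i(x,m_i(x))$, and $b=(b_i)_{i\in I}$. We call a profile {\bf frugal} if $x\leqslant b(x)$. Player $i$ is {\bf unsatiated} at $x$ if $m_i(x)<M_i(x)$; this never happens in an unconstrained game.

\begin{lem}\label{basic}
Frugal profiles are feasible, and feasible efficient profiles are frugal. A feasible profile $x$ is a Nash point if and only if $x\geqslant b(x)$. A Nash point is efficient for player $i$ if and only if $x_i=b_i(x)$. Thus the efficient Nash points are the fixed points of $b$.
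\end{lem}

\begin{pf}
The point $b_i(x)$ lies below a maximizer of $u_i[x_{-i}]$ on $S_i(x_{-i})$. So it belongs to this comprehensive set, as does every point below it. If $x$ is feasible and efficient, then $x_i=e_i(x,u_i(x))\leqslant b_i(x)$. The rest follows from (\ref{adj}) and from the fact that $b_i(x)$ is the only efficient point of value $m_i(x)$.
\end{pf}

As in \cite{II}, let $\PG(x)$ be the set of all $y\in X$ such that each $y_i$ is efficient for $u_i[x_{-i}]$.

\begin{lem}\label{closed}
If $\PG$ has a closed graph, then $b$ and all the maps $u_i[x_{-i}]^\circ$ are continuous.
\end{lem}

\begin{pf}
Let $y^\alpha\to x$ be a net, let $w^\alpha$ be efficient for $u_i[y^\alpha_{-i}]$, and suppose that $u_i[y^\alpha_{-i}](w^\alpha)\to t$. Completing $w^\alpha$ by $0$ in the other coordinates gives a point of $\PG(y^\alpha)$. So every cluster point of $(w^\alpha)$ is efficient for $u_i[x_{-i}]$, and it has value $t$. By compactness $w^\alpha\to e_i(x,t)$. Apply this first to $w^\alpha=b_i(y^\alpha)$, and then to $y^\alpha=x$ and $w^\alpha=u_i[x_{-i}]^\circ(z^\alpha)$ for a convergent net $(z^\alpha)$.
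\end{pf}

\subsection{Two games without efficient Nash points}

\begin{exa}\label{ex1}\rm
Take the unconstrained game with $X_1=X_2=[0,1]$ and
\[
u_1(x)=x_1x_2,\qquad u_2(x)=\min\{1,x_1+x_2\}.
\]
Continuous nondecreasing functions on $[0,1]$ are quasi-Leontief, so the game is individually quasi-Leontief. The map $u_1[x_2]^\circ$ is the identity if $x_2>0$ and is constant if $x_2=0$, while $u_2[x_1]^\circ(z)=\min\{z,1-x_1\}$. Hence (1)--(3) hold. However,
\[
b_1(x)=1\ \hbox{ if }x_2>0,\qquad b_1(x)=0\ \hbox{ if }x_2=0,\qquad b_2(x)=1-x_1 .
\]
At a fixed point of $b$, $x_2>0$ would give $x_1=1$ and then $x_2=0$, while $x_2=0$ would give $x_1=0$ and then $x_2=1$. There is no efficient Nash point, contrary to Theorem 3.1.7 and Corollary 3.1.8 of \cite{II}.

The Nash points form the segment $\{1\}\times[0,1]$. The map $b_2$ is continuous, and $b_1$ is continuous at all the Nash points except $(1,0)$.
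\end{exa}

The proof in \cite{II} invokes Lemma 3.1.5 of that paper to obtain the upper semicontinuity of $\PG$. That lemma has a hypothesis which the theorem omits: $u_i[x_{-i}]^\circ(z)$ should be continuous in $x_{-i}$ for each fixed $z$. Restoring this hypothesis does not save the theorem.

\begin{exa}\label{ex2}\rm
Let $X_1=\{z\in[0,2]^2\times[0,1]:z_1+z_2\leqslant2\}$ with the order of $\R^3$, and let $X_2=[0,1]$. Both satisfy (1). For $z\in X_1$ and $s\in X_2$ put
\[
v(z,s)=\min\{z_1-s,\ z_2+s,\ 1-s^2(1-z_3)\},
\]
\[
u_1(z,s)=v(z,s)+2s,\qquad u_2(z,s)=\min\{1,z_3+s\}.
\]
Both payoffs are continuous and nondecreasing in $s$, and $u_2$ is clearly quasi-Leontief in $z$. We have $v\leqslant1$, and for $t\leqslant1$ the inequality $v(z,s)\geqslant t$ is equivalent to
\[
z\geqslant a(s,t):=\big((t+s)^+,\,(t-s)^+,\,c(s,t)\big),
\]
where $c(s,t)=\big(1-(1-t)/s^2\big)^+$ for $s>0$ and $c(0,t)=0$. The point $a(s,t)$ belongs to $X_1$ since it lies below $(1+s,1-s,1)$. So the game is individually quasi-Leontief, with
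\[
u_1[s]^\circ(z)=a(s,v(z,s)),\qquad u_2[z]^\circ(s)=\min\{s,1-z_3\}.
\]
Each of these is separately continuous in $z$ and in $s$. The only point to check is that, for fixed $z$, $c(s,v(z,s))\to0$ as $s\to0$. If $v(z,0)<1$, then $1-v(z,s)\geqslant s^2$ for small $s$. If $v(z,0)=1$, then $z_1=z_2=1$, and so $1-v(z,s)\geqslant s\geqslant s^2$. In both cases $c(s,v(z,s))=0$ for small $s$.

Now $b_1(z,s)=a(s,1)$ has third coordinate $1$ if $s>0$ and $0$ if $s=0$, and $b_2(z,s)=1-z_3$. As in Example \ref{ex1}, $b$ has no fixed point. Since $b$ is discontinuous, Lemma \ref{closed} shows that Lemma 3.1.5 of \cite{II} fails as well. The gap in its proof is that the modulus of continuity $\delta_m(\varepsilon)$ depends on $m$.
\end{exa}

\section{Fixed points in compact semilattices}\label{sec3}

Horvath and Llinares Ciscar \cite{HL} proved a fixed point theorem of Fan--Browder type for semilattices with path-connected intervals, and Luo \cite{luo} obtained Nash points, without efficiency, in that setting. The argument of \cite{II} uses instead the theorems of Brown \cite{brown} and McWaters \cite{mcw} in order to apply the Eilenberg--Montgomery Theorem on an absolute retract.

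Neither method covers the spaces we need. A compact connected semilattice can have disconnected intervals: in the arc $\{(t,0),(t,t):0\leqslant t\leqslant1\}\subset\R^2$, the interval from $(1,0)$ to $(1,1)$ has two points. It can also fail to have the fixed point property (see Example \ref{hyper}).

The proof below borrows two ideas. One is the device of Curtis and Nguyen To Nhu \cite{CN} of filling a simplex continuously by finite subsets of its edges. The other, due to Klee \cite{klee}, is to apply Brouwer's Theorem to a map with small discontinuities.

\begin{thm}\label{fix}
Let $X$ be a compact semilattice, let $g:X\to X$ be any function, and for each $y\in X$ let $F(y)\subset X$ be closed under $\wedge$. Assume that:
\begin{itemize}
\item[(i)] $g(X)$ is contained in a connected subset $K$ of $X$;
\item[(ii)] every point of $X$ has a neighbourhood $U$ for which there is a connected set $C$ with $g(y)\in C\subset F(y)$ for all $y\in U$.
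\end{itemize}
Then there is a point $y$ with $y\in F(y)$.
\end{thm}

\begin{pf}
{\it Step 1: a finite cover.} By taking a star refinement, we find a cover of $X$ by nonempty open sets $V_1,\dots,V_n$ such that any two of them that meet lie in a single neighbourhood $U$ from (ii). Pick $y_k\in V_k$ and put $p_k=g(y_k)$. If $V_k\cap V_l\neq\emptyset$, the case $k=l$ included, let $C_{kl}$ be the connected set attached to such a $U$. Otherwise let $C_{kl}=K$. Each $C_{kl}$ is then connected and contains $p_k$ and $p_l$, and
\begin{equation}\label{car}
y\in V_k\cap V_l\ \Longrightarrow\ C_{kl}\subset F(y).
\end{equation}
Let $\Delta=\{t\in\R^n_+:\sum_kt_k=1\}$, with the maximum norm. A partition of unity gives a continuous map $\kappa:X\to\Delta$ such that $\kappa_k(y)>0$ implies $y\in V_k$.

\medskip\noindent
{\it Step 2: discrete paths.} Put $\eta=1/(4n)$. By uniform continuity on the compact spaces $X^N$, there is a symmetric entourage $W$ of $X$ such that
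\begin{equation}\label{unif}
\big\|\kappa(z_1\wedge\dots\wedge z_N)-\kappa(z'_1\wedge\dots\wedge z'_N)\big\|\leqslant\eta
\end{equation}
whenever $N\leqslant n^2$ and $(z_j,z_j')\in W$ for all $j$. Since $C_{kl}$ is connected, it contains a finite sequence $c_0=p_k,c_1,\dots,c_q=p_l$, with $q\geqslant1$, whose consecutive terms are $W$-close. Define $\gamma_{kl}:[0,1]\to C_{kl}$ by $\gamma_{kl}(r)=c_{\lfloor qr\rfloor}$. Then $\gamma_{kl}(0)=p_k$, $\gamma_{kl}(1)=p_l$, and $(\gamma_{kl}(r),\gamma_{kl}(r'))\in W$ when $|r-r'|<1/q$.

\medskip\noindent
{\it Step 3: a map from $\Delta$ to $X$.} For $t\in\Delta$ write $s_k=4nt_k$ and
\[
\theta_{kl}(t)=\max\big\{0,\ \min\{1,\ s_k-3,\ s_l-1\}\big\}.
\]
There is an index $j$ with $s_j\geqslant4$, so we may define
\begin{equation}\label{deff}
f(t)=\bigwedge_{k:\,s_k>3}\ \bigwedge_{l=1}^n\gamma_{kl}\big(\theta_{kl}(t)\big).
\end{equation}
This infimum does not change if $k$ ranges instead over any set $A$ with
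\[
\{k:s_k>3\}\subset A\subset\{k:s_k\geqslant2\}.
\]
Indeed, if $2\leqslant s_k\leqslant3$, then $\theta_{kl}(t)=0$ for all $l$, so the terms contributed by $k$ all equal $p_k$. But $\theta_{jk}(t)=1$, so $p_k=\gamma_{jk}(1)$ already occurs in (\ref{deff}).

Given $t$, the single set $A=\{k:4nt_k>5/2\}$ can therefore be used to compute $f(t')$ for all $t'$ near $t$. The $\theta_{kl}$ are continuous, so (\ref{unif}) yields an open neighbourhood $O_t$ of $t$ such that
\[
\|\kappa(f(t'))-\kappa(f(t))\|\leqslant\eta\quad\hbox{for all }t'\in O_t.
\]

\noindent
{\it Step 4: the fixed point.} Cover $\Delta$ by finitely many sets $O_{t^1},\dots,O_{t^d}$, take a subordinate partition of unity $\varphi_1,\dots,\varphi_d$, and put $h(t)=\sum_a\varphi_a(t)\,\kappa(f(t^a))$. The map $h:\Delta\to\Delta$ is continuous and $\|h(t)-\kappa(f(t))\|\leqslant\eta$ for all $t$. By Brouwer's Theorem it has a fixed point $t$.

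Let $y=f(t)$. Then $\|t-\kappa(y)\|\leqslant\eta$, so $s_l>1$ implies $\kappa_l(y)>0$, and hence $y\in V_l$. Consider the term of (\ref{deff}) with indices $k,l$. As $s_k>3$, we have $y\in V_k$. If $s_l\leqslant1$, the term is $p_k\in C_{kk}$. If $s_l>1$, then $y\in V_k\cap V_l$ and the term lies in $C_{kl}$. In both cases it belongs to $F(y)$, by (\ref{car}). Since $F(y)$ is closed under $\wedge$, we conclude that $y\in F(y)$.
\end{pf}

\section{Efficient Nash points}\label{sec4}

\subsection{Existence}

Throughout this subsection $\G$ is admissible. The connectedness assumption that we need involves only efficient strategies:
\begin{itemize}
\item[(IC)] for all $i$ and $x$, and all efficient points $p\leqslant q$ of $u_i[x_{-i}]$, the interval $[p,q]$ of $X_i$ is connected.
\end{itemize}
It holds if all the intervals of the $X_i$ are connected. It also holds if the upper level sets of all the $u_i[x_{-i}]$ are connected, because $[p,q]$ is the image of the level set $\uparrow\! p$ under $z\mapsto q\wedge z$. A third sufficient condition is given by Lemma \ref{cont}.

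The maps $e_i$ can be discontinuous, but the next lemma shows that their values at different levels interlace.

\begin{lem}\label{inter}
Let $x\in X$, $i\in I$ and $\delta>0$. There is a neighbourhood $U$ of $x$ such that, for all $y,y'\in U$ and all $t\leqslant M_i(y')$,
\[
t-\delta\leqslant M_i(y)\quad\hbox{and}\quad e_i(y,t-\delta)\leqslant e_i(y',t).
\]
\end{lem}

\begin{pf}
As $u_i$ is continuous and $X_i$ is compact, we can choose $U$ so that $|u_i[y_{-i}](z)-u_i[y'_{-i}](z)|\leqslant\delta$ for all $y,y'\in U$ and $z\in X_i$. For $z=e_i(y',t)$ this gives $u_i[y_{-i}](z)\geqslant t-\delta$. Now use (\ref{adj}).
\end{pf}

\begin{lem}\label{cont}
Let $x\in X$, and assume that $X_i$ is connected and $u_i[x_{-i}]^\circ$ is continuous. Then:
\begin{itemize}
\item[(a)] the interval between any two efficient points of $u_i[x_{-i}]$ is connected;
\item[(b)] $e_i$ is jointly continuous at $(x,t)$ for every $t<M_i(x)$;
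\item[(c)] if player $i$ is unsatiated at $x$, then $b_i$ is continuous at $x$.
\end{itemize}
\end{lem}

\begin{pf}
Write $v=u_i[x_{-i}]$ and $e=e_i(x,\cdot)$. The function $v$ maps the compact connected space $X_i$ onto $[v(0),M_i(x)]$, and so is a quotient map onto this interval. Since $e\circ v=v^\circ$ is continuous, $e$ is continuous on the interval. For $t\leqslant v(0)$ we have $e(t)=0$. Thus $e$ is continuous on $(-\infty,M_i(x)]$.

(a) Let $s\leqslant t\leqslant M_i(x)$ and $z\in[e(s),e(t)]$. Then $r\mapsto z\wedge e(r)$, for $s\leqslant r\leqslant t$, is a path in $[e(s),e(t)]$ from $e(s)$ to $z$.

(b) Let $(y^\alpha,t^\alpha)\to(x,t)$ and let $w$ be a cluster point of $e_i(y^\alpha,t^\alpha)$. Fix $\delta>0$ with $t+2\delta\leqslant M_i(x)$. By Lemma \ref{inter} we eventually have
\[
e(t-2\delta)\leqslant e(t^\alpha-\delta)\leqslant e_i(y^\alpha,t^\alpha)\leqslant e_i(y^\alpha,t+\delta)\leqslant e(t+2\delta).
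\]
The order is closed, so $e(t-2\delta)\leqslant w\leqslant e(t+2\delta)$. Letting $\delta\to0$ gives $w=e(t)$. By compactness, $e_i(y^\alpha,t^\alpha)\to e(t)$.

(c) This follows from (b) and the continuity of $m_i$.
\end{pf}

For a family $\lambda=(\lambda_i)_{i\in I}$ of continuous real functions on $X$ with $\lambda_i\leqslant M_i$, define $e^\lambda:X\to X$ by $e^\lambda(x)_i=e_i(x,\lambda_i(x))$, and let $L_\lambda=\{x:x\leqslant e^\lambda(x)\}$.

\begin{prop}\label{levels}
If {\rm(IC)} holds, the closure of $L_\lambda$ contains a point $x$ with $u_i(x)\geqslant\lambda_i(x)$ for all $i\in I$.
\end{prop}

\begin{pf}
Fix a finite set $J\subset I$ and $\varepsilon>0$. For $r=0,1,2,3,4$ define $a^r:X\to X$ by
\[
a^r(y)_i=e_i\big(y,\lambda_i(y)-r\varepsilon\big)\ \hbox{ if }i\in J,\qquad a^r(y)_i=0\ \hbox{ if }i\notin J.
\]
We apply Theorem \ref{fix} to $g=a^2$ and $F(y)=[a^4(y),a^0(y)]$. Intervals are closed under $\wedge$. An interval of $X$ is the product of the corresponding intervals of the $X_i$. Hence, by (IC), the sets $[0,g(y)]$ are connected. They all contain $0$, so their union is a connected set containing $g(X)$, which gives (i).

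Let $x\in X$. Choose a neighbourhood $U$ of $x$ on which, for every $i\in J$, the conclusion of Lemma \ref{inter} holds with $\delta=\varepsilon/2$ and $\lambda_i$ varies by at most $\varepsilon/2$. For $y,y'\in U$, $i\in J$ and $0\leqslant r\leqslant3$ we get
\[
a^{r+1}(y)_i\leqslant e_i\big(y,\lambda_i(y')-r\varepsilon-\varepsilon/2\big)\leqslant a^r(y')_i .
\]
In particular, for all $y\in U$,
\[
a^4(y)\leqslant a^3(x)\leqslant a^2(y)\leqslant a^1(x)\leqslant a^0(y).
\]
The set $C=[a^3(x),a^1(x)]$ is connected by (IC), and $g(y)\in C\subset F(y)$ for all $y\in U$. This gives (ii).

Let $y\in F(y)$. Then $y\leqslant a^0(y)\leqslant e^\lambda(y)$, and $y\geqslant a^4(y)$. By (\ref{adj}), $y$ belongs to the closed set
\[
\big\{x\in\overline{L_\lambda}:u_i(x)\geqslant\lambda_i(x)-4\varepsilon\hbox{ for all }i\in J\big\}.
\]
As $J$ and $\varepsilon$ vary, these nonempty closed sets form a downward directed family. By compactness they have a common point.
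\end{pf}

\begin{thm}\label{main}
Let $\G$ be an admissible game that satisfies {\rm(IC)}. Then the closure of the set of frugal profiles contains a Nash point. Every Nash point $x^\star$ in this closure is efficient for each player $i$ such that $b_i$ is continuous at $x^\star$.

In particular, $\G$ has an efficient Nash point if $b$ is continuous at the Nash points of $\G$.
\end{thm}

\begin{pf}
Take $\lambda_i=m_i$ in Proposition \ref{levels}, so that $L_\lambda$ is the set of frugal profiles. Its closure consists of feasible profiles, so the point obtained is a Nash point. Now let $x^\star$ be any Nash point that is the limit of a net of frugal profiles $x^\alpha$. If $b_i$ is continuous at $x^\star$, then $x_i^\alpha\leqslant b_i(x^\alpha)$ gives $x_i^\star\leqslant b_i(x^\star)$. By Lemma \ref{basic} the reverse inequality holds, and $x^\star$ is efficient for player $i$.
\end{pf}

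Example \ref{ex1} satisfies (IC). It shows that a discontinuity of one player's least best reply at one Nash point can already exclude efficient Nash points.

The next theorem assumes no continuity of $b$. It applies to every game considered in \cite[Theorem 3.1.7]{II}. Part (b) is a continuation result in the manner of Browder \cite{browder}, and the separation argument in its proof is the one by which Solan and Solan \cite{SS} derive Browder's Theorem from Brouwer's.

\begin{thm}\label{main2}
Let $\G$ be an admissible game in which all the $X_i$ are connected and all the maps $u_i[x_{-i}]^\circ$ are continuous. Then:
\begin{itemize}
\item[(a)] for every $\varepsilon>0$ there is a feasible efficient profile $x$ with $u_i(x)\geqslant m_i(x)-\varepsilon$ for all $i$;
\item[(b)] there is a connected set of feasible efficient profiles which contains $0$ and whose closure contains a Nash point $x^\star$;
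\item[(c)] any such $x^\star$ is efficient for every player who is unsatiated at $x^\star$, and for every player whose least best reply is continuous at $x^\star$.
\end{itemize}
\end{thm}

\begin{pf}
By Lemma \ref{cont}(a), (IC) holds. We first observe that, for continuous $\lambda_i$,
\begin{equation}\label{star}
\hbox{if $\lambda_i<M_i$ on $X$ for all $i$, then $e^\lambda$ has a fixed point.}
\end{equation}
Indeed, $e^\lambda$ is continuous by Lemma \ref{cont}(b), so $L_\lambda$ is closed. The point $x$ given by Proposition \ref{levels} then satisfies $x\leqslant e^\lambda(x)$, and also $x\geqslant e^\lambda(x)$ by (\ref{adj}).

\medskip
(a) Apply (\ref{star}) with $\lambda_i=m_i-\varepsilon$. The fixed point is efficient and frugal, hence feasible, and it satisfies the required inequalities by (\ref{adj}).

\medskip
(b) Choose constants $D_i>\max u_i-\min u_i$ and define $H:X\times(0,1]\to X$ by
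\[
H(x,\tau)_i=e_i\big(x,m_i(x)-\tau D_i\big).
\]
This map is continuous by Lemma \ref{cont}(b), and $H(x,1)=0$ for all $x$. Let $Z=\{(x,\tau):x=H(x,\tau)\}$. Its only point with $\tau=1$ is $(0,1)$. Let $Z_0$ be the connected component of $(0,1)$ in $Z$. We claim that $Z_0$ meets $X\times\{\sigma\}$ for every $\sigma\in(0,1)$.

Suppose that this fails for some $\sigma$. In the compact space $Z_\sigma=Z\cap(X\times[\sigma,1])$, components and quasi-components coincide. So there is a relatively open and closed set $P\subset Z_\sigma$ that contains $(0,1)$ and misses $X\times\{\sigma\}$. By Urysohn's Lemma there is a continuous $\psi:X\times[\sigma,1]\to[\sigma,1]$ equal to $\sigma$ on $P$ and to $1$ on $Z_\sigma\setminus P$.

Add to the game one unconstrained player, whose strategy is $\tau\in[\sigma,2]$ and whose payoff is $\tau$. The enlarged game satisfies the hypotheses of the theorem. Write $\bar\tau=\min\{\tau,1\}$, and apply (\ref{star}) to it with the level $m_i(x)-\bar\tau D_i$ for $i\in I$ and the level $\psi(x,\bar\tau)<2$ for the new player. We obtain $(x,\tau)$ with $\tau=\psi(x,\bar\tau)\leqslant1$ and $x=H(x,\tau)$. Thus $(x,\tau)\in Z_\sigma$ and $\tau=\psi(x,\tau)$. If $(x,\tau)\in P$, then $\tau=\sigma$, which is impossible. If $(x,\tau)\notin P$, then $\tau=1$, so $(x,\tau)=(0,1)\in P$, which is also impossible. The claim follows.

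The projection of $Z_0$ on $X$ is connected and contains $0$. Its points are efficient and frugal, hence feasible. For each $\sigma\in(0,1)$ it contains a profile $x^\sigma$ with $u_i(x^\sigma)\geqslant m_i(x^\sigma)-\sigma D_i$ for all $i$. Any cluster point of $x^\sigma$ as $\sigma\to0$ is a Nash point.

\medskip
(c) By Lemma \ref{basic}, $x^\star$ is a limit of frugal profiles. Apply Theorem \ref{main} and Lemma \ref{cont}(c).
\end{pf}

\begin{cor}\label{exact}
An admissible game has an efficient Nash point in each of the following cases:
\begin{itemize}
\item[(a)] the $X_i$ are connected and $\PG$ has a closed graph;
\item[(b)] the $X_i$ are connected, the maps $u_i[x_{-i}]^\circ$ are continuous, and at each Nash point every player is unsatiated or has a least best reply that is continuous at that point;
\item[(c)] the intervals of the $X_i$ are connected and $b$ is continuous at the Nash points.
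\end{itemize}
\end{cor}

\begin{pf}
Case (b) follows from Theorem \ref{main2}, and Lemma \ref{closed} reduces (a) to (b). Case (c) follows from Theorem \ref{main}.
\end{pf}

Once the closed graph of $\PG$ is assumed, the argument of \cite{II} gives case (a) for finitely many unconstrained players whose strategy spaces satisfy (1). Case (a) keeps only compactness and connectedness from (1). The authors of \cite{II} also remark, just before their Section 3.1, that they know no way to obtain the fixed point theorem they need from path-connected intervals alone. Case (c) shows that connected intervals suffice as far as the spaces are concerned. It includes the following replacement for their Corollary 3.1.8. Recall that a subset of $\R^n$ is inf-convex if it contains the interval $[z\wedge z',z]$ of $\R^n$ whenever it contains $z$ and $z'$; the intervals of such a set are boxes.

\begin{cor}
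An admissible game in which each $X_i$ is a compact inf-convex subset of $\R^{n_i}$ has an efficient Nash point, provided that $b$ is continuous at the Nash points.
\end{cor}

\subsection{The connectedness assumptions}

The assumption on the strategy spaces in Corollary \ref{exact}(a) is the right one, in the following sense.

\begin{prop}\label{char}
A compact semilattice $Y$ is connected if and only if every unconstrained individually quasi-Leontief two-player game on $Y\times Y$, with continuous payoffs and with $\PG$ of closed graph, has an efficient Nash point.
\end{prop}

\begin{pf}
If $Y$ is connected, use Corollary \ref{exact}(a). Otherwise there is a nonempty open and closed set $P\subset Y$ with $0\notin P$. Being compact, $P$ has a minimal element $c$. By minimality, $\uparrow\! c=\{z:z\wedge c\in P\}$, so this set is open and closed. Its indicator function $\chi$ is continuous and quasi-Leontief, with efficient points $0$ and $c$. Put
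\[
u_1(x)=\chi(x_1)\chi(x_2),\qquad u_2(x)=\max\{\chi(x_1),\chi(x_2)\}.
\]
Every partial function of $u_1$ or $u_2$ is constant or equal to $\chi$. The correspondence $\PG$ is locally constant with finite values, so its graph is closed. The map $b$ takes its values in $\{0,c\}^2$, and on that set $b_1(x)=x_2$ and $b_2(x)\neq x_1$. Hence $b$ has no fixed point.
\end{pf}

In Theorem \ref{main}, condition (IC) cannot be replaced by connectedness of the $X_i$, even when $b$ is continuous everywhere.

\begin{exa}\label{hyper}\rm
Nadler and Rogers \cite{NR} showed that there is a metric continuum $(T,d)$ whose space $2^T$ of nonempty closed subsets, with the Hausdorff metric, admits a continuous map $\phi:2^T\to2^T$ without a fixed point. Ordered by reverse inclusion, $2^T$ is a compact connected metrizable Lawson semilattice whose infimum is union. Consider the unconstrained game on $2^T\times2^T$ with the continuous payoffs
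\[
u_1(A,B)=-\max_{p\in A}d(p,\phi(B)),\qquad u_2(A,B)=-\max_{p\in B}d(p,A).
\]
For $r\geqslant0$, the inequality $u_1(A,B)\geqslant-r$ says that $A$ is contained in the closed set $\{p:d(p,\phi(B))\leqslant r\}$, and similarly for $u_2$. So the game is admissible. Its least best reply map is $b(A,B)=(\phi(B),A)$, which is continuous and has no fixed point.

On the other hand, $2^T$ is an allowed strategy space in Theorem \ref{main2} and in Corollary \ref{exact}(a),(b). Those results therefore do not come from a fixed point property of $X$.
\end{exa}

\bigskip\noindent{\bf A final remark:} The statement of \cite{II} is correct for globally quasi-Leontief games, those in which each $u_i$ is quasi-Leontief for the product order of $X$. The reason is the classical monotone iteration of Kleene and Tarski, and no connectedness is involved. Suppose that such a game is admissible and unconstrained, and let $x\leqslant y$. Let $a$ be the least profile with $u_i(a)\geqslant M_i(x)$. From $(x_{-i};b_i(x))\geqslant a$ we get $(x_{-i};a_i)\geqslant a$, so $b_i(x)\leqslant a_i$. From $M_i(y)\geqslant M_i(x)$ we get $(y_{-i};b_i(y))\geqslant a$, so $a_i\leqslant b_i(y)$. Thus $b$ is isotone. The sequence $x^0=0$, $x^{k+1}=b(x^k)$ is then nondecreasing, and by compactness it converges to its supremum $x^\star$. This limit is a Nash point by continuity of the $u_i$ and $M_i$, and it is frugal because $x^{k+1}\leqslant b(x^\star)$ for all $k$. By Lemma \ref{basic} it is efficient.

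\end{document}
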